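# Contextual bandits with arbitrary surrogates: An optimal algorithm and matching hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which surrogate losses a polynomial-time contextual bandit algorithm can compete with when the benchmark is a linear predictor in $d$ dimensions. To every surrogate and feedback structure we attach a number $\Delta$, the value of a moment problem. One semidefinite algorithm has average surrogate regret at most $\Delta+o(1)$ after nearly linear in $d$ many adversarial rounds. If planted constraint satisfaction is hard, no efficient algorithm does better within $d^{3/2-\varepsilon}$ rounds. For surrogates of subquadratic growth, none does better within any polynomial number of rounds. Under bandit feedback, convexity turns out to be neither necessary nor sufficient for tractability.

## 1 Introduction

A contextual bandit learner sees a context, picks an action, and observes only the loss of that action. Competing with the best linear policy is believed to be intractable. Efficient learners are therefore compared with the *surrogate* loss of the best linear predictor.

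Foster and Krishnamurthy (2018) developed this approach for general losses. Their statistical bounds cover the non-convex ramp loss, but their efficient algorithms use one particular hinge loss. They note that their technique appears tied to surrogates that are linear in the loss vector, and they leave open the computational-statistical tradeoffs of surrogates in general. The underlying question is which surrogates an efficient bandit learner can use.

We answer it with a formula. Call a joint law of outcomes and scores *masked* if no action's feedback says anything about the first two moments of the score. The *moment gap* $\Delta$ is the largest amount by which the surrogate beats the best fixed action under a masked law.

The first half of the paper is algorithmic. A single algorithm has regret $\Delta T+\tilde O(d^{1/5}T^{4/5})$ for every surrogate and feedback structure. It works with about $d^2$ second moments but pays only for $d$ parameters. For the hinge loss of Foster and Krishnamurthy, a variant has regret $\tilde O(\sqrt{dT})$ and takes $O(d^2)$ time per round.

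The second half shows, under a planted CSP assumption, that no efficient algorithm improves on $\Delta$. This has three consequences.

- Some non-convex surrogates are tractable in nearly linear in $d$ many rounds.
- The usual cost-weighted hinge and logistic losses are tractable with full information. Under bandit feedback they allow no better guarantee than random play.
- A subquadratic surrogate that is linear in the loss vector is tractable exactly when it dominates a Foster–Krishnamurthy hinge loss.

### 1.1 Preliminaries

A *game* has actions $[K]$, a finite outcome set $\mathcal Y$, losses $\ell_a(y)\in[0,1]$, and feedback maps $o_a$ on $\mathcal Y$ such that $o_a(y)$ determines $\ell_a(y)$. Bandit feedback is $o_a=\ell_a$, and full information is $o_a(y)=y$. Feedback graphs with self-loops lie in between.

A *surrogate* is a locally Lipschitz function $\Phi:\mathcal Y\times\mathbb R^p\to\mathbb R_+$ of an outcome and a *score* $s$. It is *subquadratic* if $\Phi(y,s)=O(1+\|s\|^q)$ for some $q\in[1,2)$. Every Lipschitz surrogate is subquadratic.

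An adversary fixes pairs $(x_t,y_t)_{t\le T}$ with $x_t$ in the Euclidean unit ball of $\mathbb R^d$. In round $t$ the learner sees $x_t$, plays $a_t$ by any rule it likes, and observes $o_{a_t}(y_t)$. For $W\in\mathbb R^{p\times d}$, define
$$\mathrm{Regret}(T,W)=\mathbb E\sum_{t=1}^T\ell_{a_t}(y_t)-\sum_{t=1}^T\Phi(y_t,Wx_t).$$
We call $W$ *admissible* if $\|W\|_F\le B$ and $\|Wx_t\|\le R$ for all $t$. The learner knows $B,T\ge2$ and $R$. The game, $\Phi$ and $R$ are constants, which $O(\cdot)$ may hide, and evaluating $\Phi$ takes unit time. For a distribution $\pi$ on actions, write $\pi^\mu=(1-K\mu)\pi+\mu$.

**Definition 1 (Moment gap).** Let $m(s)=\binom1s\binom1s^{\top}$. A finitely supported law $P$ of $(y,s)$ is *masked* if
$$\mathbb E[m(s)\mid o_a(y)]=\mathbb E[m(s)]\qquad\text{for every } a\in[K].$$
Set
$$\mathrm{val}(P)=\min_a\mathbb E\,\ell_a(y)-\mathbb E\,\Phi(y,s),\qquad \Delta=\sup_{P\text{ masked}}\mathrm{val}(P).$$

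The gap is at most $1$, and it is finite because point masses are masked. It does not depend on $d$ or $T$. For slowly growing surrogates only the means matter.

**Lemma 1.** If $\Phi$ is subquadratic, then $\Delta$ is unchanged when masking is weakened to $\mathbb E[s\mid o_a(y)]=\mathbb E[s]$ for all $a$.

**Related work.** Efficient surrogate bounds for bandit multiclass prediction go back to Kakade et al. (2008), and van der Hoeven (2020) obtains $\sqrt T$ rates for the standard surrogates. Example 2 explains why that setting is easier than general losses.

In supervised learning, Ben-David et al. (2012) show that the hinge loss is essentially optimal among convex surrogates. Hardness against all efficient learners is known for particular problems, including agnostic halfspaces (Daniely, 2016) and Massart noise (Diakonikolas et al., 2022). Daniely et al. (2013) prove a computational-statistical gap for sparse halfspaces. We take the encoding of constraints as sparse examples from that paper, and the lifting to low-degree monomials from Daniely (2016). We know of no earlier characterization for general partial feedback or for surrogates of unrestricted growth.

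The form of our result, a single semidefinite relaxation that is optimal for a whole family of problems, follows Raghavendra (2008) and Barak et al. (2013).

Our algorithm builds on semidefinite online learning (Hazan et al., 2012) and the log-determinant potential (Christiano, 2014; Liu et al., 2023). Its per-round program is in the spirit of Lattimore and Szepesvári (2020). Our reduction rewinds the learner, as zero-knowledge simulators do (Goldreich et al., 1991).

One step of Theorem 9 is a Boolean-valued form of the failure of heat smoothing in $L_q$ for $q<2$. That failure, which refutes a conjecture of Mendel and Naor (2014), is due to Heilman and Ivanisvili (2026). We prove the form we need from scratch and amplify it in the style of Valiant (1984).

## 2 Efficient algorithms

**Theorem 2.** For every game and surrogate, Algorithm 1 guarantees, for all admissible $W$,
$$\mathrm{Regret}(T,W)\le\Delta T+O\big((d\log BT)^{1/5}\,T^{4/5}\big).$$
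Each round takes $O(d^2)$ arithmetic operations and one linear program with $O(1)$ variables and $\mathrm{poly}(T)$ constraints.

Write $\theta=(1,\mathrm{vec}\,W)\in\mathbb R^{1+pd}$. Let $X_t$ be the $(1+pd)\times(1+p)$ matrix with $X_t^\top\theta=(1,Wx_t)$ for all $W$, so $\|X_t\|_{\rm op}\le1$. The algorithm keeps a positive definite matrix $A_t$ whose inverse stands in for $\theta\theta^\top$.

> **Algorithm 1 (LogDet-CB).** Parameters $\varepsilon,\mu,\eta$. Set $A_1=I/(1+B^2)$. For $t=1,\dots,T$:
> 1. Receive $x_t$ and set $\Sigma_t=X_t^\top A_t^{-1}X_t$.
> 2. Obtain $\pi_t$ and $(G_{a,v})$ by applying Lemma 3 to $\Sigma_t$.
> 3. Play $a_t\sim\pi_t^\mu$, observe $v_t=o_{a_t}(y_t)$, and set $\hat G_t=G_{a_t,v_t}/\pi_t^\mu(a_t)$.
> 4. Update $A_{t+1}=A_t+\eta X_t\hat G_tX_t^\top$.

**One round.** The first lemma bounds the regret of a round by a linear function of $m(s)$ whose coefficients can be estimated from the feedback.

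**Lemma 3.** There is a constant $C\ge1$ such that the following holds for all $\varepsilon\in(0,1]$ and $\Sigma\succeq0$. A linear program of size $\mathrm{poly}(1/\varepsilon)$ yields a distribution $\pi$ on actions and symmetric matrices with $\|G_{a,v}\|_F\le \frac{C}{\varepsilon(1+\operatorname{tr}\Sigma)}$ such that, for all $y$ and all $\|s\|\le R$,
$$\langle\pi,\ell(y)\rangle-\Phi(y,s)\le\Delta+2\varepsilon+\Big\langle\sum_aG_{a,o_a(y)},\ \Sigma-m(s)\Big\rangle.\tag{1}$$

**Summing over rounds.** The second lemma controls the sum of these linear terms. It is the reason the bound involves $d$ and not $d^2$.

**Lemma 4.** Run step 4 with any symmetric matrices $\hat G_t$, and let $H_t=\Sigma_t^{1/2}\hat G_t\Sigma_t^{1/2}$. Suppose $\eta\|H_t\|_F\le\frac12$ and $\eta\|\hat G_t\|_F=O(1)$. Then every $A_t$ is positive definite, and for $\|W\|_F\le B$,
$$\sum_t\langle\hat G_t,\Sigma_t-m(Wx_t)\rangle\le\frac{O(d\log BT)}{\eta}+\eta\sum_t\|H_t\|_F^2 .$$

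**The hinge loss.** A *hinge surrogate* has the form $\Phi(\ell,s)=\sum_a\ell_a\,(h_a(s))_+$, where the $h_a$ are affine and $\sum_ah_a\equiv1$. Up to an affine change of scores, this is the benchmark of Foster and Krishnamurthy, who take $h_a=(1+s_a/\gamma)/K$ on scores that sum to zero. Here step 2 has a closed-form replacement with a better rate.

**Proposition 5.** For a hinge surrogate, bandit feedback and arbitrary losses in $[0,1]^K$, there is an algorithm with regret $O(\sqrt{dT\log BT})$ that uses $O(d^2)$ operations per round.

By comparison, the running time bound for their Hinge-LMC algorithm contains a factor $d^{14}T^{10}$.

## 3 Computational lower bounds

We use the planted CSP model of Feldman et al. (2015). A distribution $Q$ on $\{\pm1\}^k$ is *$D$-wise uniform* if any $D$ of its coordinates are jointly uniform. Given a secret $\sigma\in\{\pm1\}^n$, a *$Q$-constraint* consists of uniformly random distinct indices $i_1,\dots,i_k$ and signs $b_j=z_j\sigma_{i_j}$, where $z\sim Q$. A *null constraint* has uniform signs.

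**Assumption 1.** Fix $\delta>0$, $D\ge2$, and a $D$-wise uniform $Q$ with full support. For uniform $\sigma$, polynomial-size circuits have advantage $o(1)$ in distinguishing $n^{(D+1)/2-\delta}$ independent $Q$-constraints from the same number of null constraints.

For noisy parity this is the sparse LPN assumption (Feige, 2002; Alekhnovich, 2003). Full support supplies the noise that defeats Gaussian elimination. For general $Q$, the threshold is supported by lower bounds for statistical algorithms (Feldman et al., 2015) and for sum-of-squares refutation (Kothari et al., 2017). We allow circuits so that finitely many real constants can be hard-wired to polynomial precision.

**Theorem 6 (Optimality of the moment gap).** Suppose Assumption 1 holds. Fix a game, a surrogate, $\varepsilon>0$ and $\kappa>1$, and suppose that either

(a) $\kappa<3/2$, or

(b) $\Phi$ is subquadratic.

Then there is a constant $R$ such that the following holds for every $\mathrm{poly}(d,T)$-time learner and infinitely many $d$. With $T=\lceil d^\kappa\rceil$ and $B=R\sqrt d$, there are i.i.d. data and an admissible $W$ with
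$$\mathbb E\,\mathrm{Regret}(T,W)\ge(\Delta-\varepsilon)T .$$

At these horizons Theorem 2 gives $(\Delta+o(1))T$, so the bounds match. The proof has two obstacles.

1. **Partial feedback.** In a masked law the score may be strongly correlated with the whole outcome. The contexts must look unrelated to each action's feedback separately, although they are visibly related to $y$.
2. **Large scores.** A low-degree polynomial can agree with a hard function on most inputs, but it is then huge on the others. The zero-one loss ignores such values, whereas an unbounded surrogate pays for them.

The following definition isolates what is needed.

**Definition 2.** An *$(r,D)$-encoding of $P$ with error $\varepsilon$* consists of a joint law of $y$ and $z\in\{\pm1\}^k$, and a polynomial map $F:\{\pm1\}^k\to\mathbb R^p$ of degree at most $r$, where $1\le r\le k$, such that:

- $y$ has the same law as under $P$;
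- given any event $\{o_a(y)=v\}$ of positive probability, $z$ is $D$-wise uniform;
- $\mathbb E\,\Phi(y,F(z))\le\mathbb E_P\Phi(y,s)+\varepsilon$.

**Lemma 7 (Reduction).** Suppose Assumption 1 holds and $P$ has such an encoding, with $D\ge2$ and $\kappa<\frac{D+1}{2r}$. Then the conclusion of Theorem 6 holds with $\mathrm{val}(P)-3\varepsilon$ in place of $\Delta-\varepsilon$.

**Lemma 8 (Encodings).** Let $P$ be masked and $\varepsilon>0$.

(a) $P$ has a $(1,2)$-encoding with error $\varepsilon$.

(b) If $\Phi$ is subquadratic, $P$ has $(r,D)$-encodings with error $\varepsilon$ and $D/r$ arbitrarily large.

Theorem 6 follows by applying these lemmas to a masked law whose value is close to $\Delta$. Part (b) rests on a fact about the parity function $\chi(z)=\prod_jz_j$. Norms on the cube refer to the uniform measure.

**Theorem 9 (Factoring parity).** Let $1\le q<2$ and $\delta>0$. For arbitrarily large $k$ there are $f,g:\{\pm1\}^k\to\{\pm1\}$ with $fg=\chi$, each within $L_q$ distance $\delta$ of a polynomial of degree at most $\delta k$.

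The statement fails for $q=2$, where the product of the two approximations would approximate $\chi$ in $L_1$.

**Gaps for specific surrogates.** We now evaluate the formula.

**Example 1 (Convex but intractable).** Let $K=2$ and $\ell\in\{0,1\}^2$. Consider the cost-weighted margin loss
$$\Phi(\ell,s)=\min(\ell_1,\ell_2)+|\ell_2-\ell_1|\,\phi\big((\ell_2-\ell_1)s\big).$$
Here $\phi\ge0$ is convex, is at least $1$ on $(-\infty,0]$, and tends to $0$ at $+\infty$. This covers the hinge, base-2 logistic, squared hinge and exponential losses.

The surrogate upper bounds the loss of the policy that follows the sign of $s$. With full information, Jensen's inequality therefore gives $\Delta\le0$. With bandit feedback, Exp4 (Auer et al., 2002) on a net of predictors has regret $\tilde O(\sqrt{dT})$, in exponential time.

Yet $\Delta=1/2$ under bandit feedback. Give $(0,1)$ and $(1,0)$ probabilities $\alpha>\beta$, and give each tie probability $\tau>0$. Set $s=-1$ on $(1,0)$ and $s=M$ on the ties. Let $\lambda=\frac{\tau(\alpha-\beta)}{\alpha(\beta+\tau)}$. For large $M$ the law $(1-\lambda)\delta_{-1}+\lambda\delta_M$ has mean above $1$, so some two-point law on $[1,\infty)$ has the same mean and variance. Use that law for $s$ on $(0,1)$.

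Each feedback event consists of one tie and one non-tie, and each has conditional moment matrix $\frac{\beta m(-1)+\tau m(M)}{\beta+\tau}$. So the law is masked. Scaling $s$ up sends its value to $\beta$, which can be taken close to $1/2$. Conversely, $\Phi\ge\min(\ell_1,\ell_2)$ gives $\Delta\le1/2$.

Uniformly random play is thus an optimal efficient algorithm at the horizons of Theorem 6. This example is closely related to the hardness of Massart noise.

**Example 2 (Bandit multiclass).** If $\ell_a(y)=\mathbf 1\{a\ne y\}$, the event $\{\ell_a=0\}$ identifies $y$. Bandit feedback and full information then have the same masked laws, so every surrogate has the same gap in both.

**Example 3 (Non-convex but tractable).** Let $\Phi=\sum_a\ell_a(h_a(s))_+$ for *quadratic* $h_a$ with $\sum_ah_a\equiv1$. Under a masked law,
$$\mathbb E\,\Phi\ge\sum_a\mathbb E[\ell_a]\,(\mathbb Eh_a)_+\ge\min_a\mathbb E\ell_a,$$
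so $\Delta\le0$. An instance is $\ell_1s^2+\ell_2(1-s^2)_+$. Every convex surrogate below it vanishes at $s=0$ for both $\ell=(1,0)$ and $\ell=(0,1)$, so none upper bounds the loss of a policy.

**Example 4 (A sharp tradeoff).** Let $h=(s^2-1)^2$ and $\Phi=\ell_1h+\ell_2(1-h)_+$. Exp4 again has regret $\tilde O(\sqrt{dT})$. Since $h$ is quadratic in $s^2$, Theorem 2 on the features $x\otimes x$ gives vanishing average regret after about $d^2$ rounds.

For a lower bound, let $\ell$ be $(1,0)$ or $(0,1)$ with equal probability. In the first case let $s=\pm1$ uniformly. In the second let $s=0,\pm\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. This law is masked and has value $1/2$. Given $y$, the encoding built for Lemma 8(a) is invariant under $z\mapsto-z$, so it is a $(1,3)$-encoding. Lemma 7 gives linear regret for all $\kappa<2$.

So $d^{1+o(1)}$ rounds suffice statistically, while $d^{2\pm o(1)}$ rounds are necessary and sufficient in polynomial time. In particular, Theorem 6(a) needs some restriction on the horizon.

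Finally, we return to surrogates that are linear in the loss vector.

**Corollary 10 (The hinge loss is universal).** Let $\Phi(\ell,s)=\langle\ell,\psi(s)\rangle$ be subquadratic, with $\psi\ge0$. One of the following holds.

1. $\Phi$ dominates a hinge surrogate, and Proposition 5 gives regret $O(\sqrt{dT\log BT})$.
2. $\Delta>0$ for losses in $\{0,1\}^K$, and Theorem 6 gives linear regret at every polynomial horizon.

## 4 Discussion

In the regimes of Theorem 6, an efficient learner can exploit exactly those correlations that link the feedback of one action to the first two moments of the score. This explains the unusual form of the Foster–Krishnamurthy hinge loss. It charges for large scores even when all actions have the same positive loss. The surrogates of Example 1 do not, and ties can then hide the predictor.

Our lower bounds are conditional, and it would be valuable to derive them from noisy parity alone. We do not know the right gap beyond $d^{3/2}$ rounds for general surrogates of quadratic or faster growth. We also do not claim that the exponent $4/5$ in Theorem 2 is optimal.

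## A Masking lemmas

Throughout, $\zeta$ is uniform on $\{\pm1\}^p$ and independent of everything else.

**Proof of Lemma 1.** Take a law that satisfies the weaker condition, and choose $c$ with $cI\succeq S_y:=\mathbb E[ss^\top\mid y]$ for all $y$. With probability $\tau$, add $\tau^{-1/2}(cI-S_y)^{1/2}\zeta$ to $s$. This preserves $\mathbb E[s\mid y]$ and makes $\mathbb E[ss^\top\mid y]=cI$, so the new law is masked. The expected surrogate rises by $O(\tau^{1-q/2})$. Let $\tau\to0$. ∎

The next lemma repairs a law that is nearly masked.

**Lemma 11.** Let $P$ be finitely supported with $\|s\|\le R$. Put $\bar\Sigma=\mathbb E\,m(s)$ and
$$V_0=\sum_{a,v}\big\|\mathbb E[(m(s)-\bar\Sigma)\mathbf 1\{o_a(y)=v\}]\big\|_F .$$
Then $\mathrm{val}(P)\le\Delta+O(\sqrt{V_0})$.

**Proof.** Let $\mathcal S$ be the space of symmetric matrices with top-left entry zero. Let $\delta_y=\mathbb E[(m(s)-\bar\Sigma)\mathbf 1_y]\in\mathcal S$, where $\mathbf 1_y$ indicates the outcome $y$. Consider the linear map on $\mathcal S^{\mathcal Y}$ given by
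$$(\mathcal Me)_{a,v}=\sum_{y:\,o_a(y)=v}e_y.$$
It has a bounded right inverse on its image. So there is $e$ with $\mathcal Me=\mathcal M\delta$ and $\|e_y\|_F\le C_0V_0$, where $C_0$ depends only on the game and $p$.

Set $\tau=(2C_0|\mathcal Y|V_0)^{1/2}$. The claim is immediate if $\tau=0$ or $\tau\ge1$, so assume $0<\tau<1$.

Let $P_1$ draw from $P$ and then, with probability $\tau$, replace $y$ by a uniform outcome. Then $P_1(y)\ge\tau/|\mathcal Y|$, and $\mathbb E_{P_1}[(m(s)-\bar\Sigma)\mathbf 1_y]=(1-\tau)\delta_y$. The matrix
$$M_y=I-\frac{(1-\tau)^2e_y}{\tau P_1(y)}$$
has top-left entry $1$ and is within $1/2$ of $I$. Write it as $\left(\begin{smallmatrix}1&u^\top\\u&S\end{smallmatrix}\right)$. It equals $\mathbb E\,m(s)$ for $s=u+(S-uu^\top)^{1/2}\zeta$, and this $s$ has norm at most $2\sqrt p$. Let $P_2$ draw $y$ from $P_1$ and then draw $s$ in this way.

Put $P'=(1-\tau)P_1+\tau P_2$ and $\Sigma'=(1-\tau)\bar\Sigma+\tau I$. Then
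$$\mathbb E_{P'}[(m(s)-\Sigma')\mathbf 1_y]=(1-\tau)^2(\delta_y-e_y).$$
This tuple lies in the kernel of $\mathcal M$, so $P'$ is masked. It is within $2\tau$ of $P$ in total variation, and both laws have bounded scores. Hence $\mathrm{val}(P)\le\mathrm{val}(P')+O(\tau)\le\Delta+O(\tau)$. ∎

## B Proofs from Section 2

**Proof of Lemma 3.** Let $\Gamma=\frac{C_1}{\varepsilon(1+\operatorname{tr}\Sigma)}$ for a large constant $C_1$, and restrict the entries of each $G_{a,v}$ to $[-\Gamma,\Gamma]$. Both sides of (1) are then $O(1/\varepsilon)$-Lipschitz in $s$ on the ball of radius $R$. It therefore suffices to satisfy (1), with $\varepsilon$ in place of $2\varepsilon$, on a net whose mesh is a small multiple of $\varepsilon^2$. This is a linear program.

By the minimax theorem, the program is feasible if every law $P$ on $\mathcal Y\times\text{net}$ satisfies
$$\mathrm{val}(P)\le\Delta+\varepsilon+\Gamma V,\qquad V=\sum_{a,v}\big\|\mathbb E[(m(s)-\Sigma)\mathbf 1\{o_a(y)=v\}]\big\|_F.\tag{2}$$
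Summing over $v$ for each $a$ shows that $V\ge K\|\bar\Sigma-\Sigma\|_F$. It follows that $V_0\le2V$.

If $\operatorname{tr}\Sigma\le2(1+R^2)$, Lemma 11 gives $\mathrm{val}(P)-\Delta\le O(\sqrt V)\le\varepsilon+O(V/\varepsilon)$. This implies (2) for large $C_1$.

Otherwise, $\operatorname{tr}\bar\Sigma\le1+R^2$ gives $V\ge\operatorname{tr}\Sigma/(2\sqrt{p+1})$. For large $C_1$ we get $\Gamma V\ge1+|\Delta|$, and (2) holds because $\mathrm{val}(P)\le1$. ∎

**Proof of Lemma 4.** With $Y=A_t^{-1/2}X_t$ we have $A_t^{-1/2}A_{t+1}A_t^{-1/2}=I+\eta Y\hat G_tY^\top$. Since $Y^\top Y=\Sigma_t$, the matrices $Y\hat G_tY^\top$ and $H_t$ have the same nonzero eigenvalues. So $A_{t+1}\succ0$. The bound $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$ gives
$$\log\det A_{t+1}-\log\det A_t\ge\eta\langle\hat G_t,\Sigma_t\rangle-\eta^2\|H_t\|_F^2 .$$
Because $A_{T+1}\preceq A_1+O(T)I$, the left sides sum to at most $O(d\log BT)$. For the comparator,
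$$0\le\theta^\top A_{T+1}\theta\le1+\eta\sum_t\langle\hat G_t,m(Wx_t)\rangle.$$
Combining the two bounds proves the lemma. ∎

**Proof of Theorem 2.** Take $\mu=\varepsilon/K$ and $\eta=\varepsilon^4/(2C^2K^2)$. By Lemma 3, both $\|\hat G_t\|_F$ and $\|H_t\|_F$ are at most $C/(\varepsilon\pi_t^\mu(a_t))\le CK/\varepsilon^2$, so Lemma 4 applies. Conditionally on the past,
$$\mathbb E\,\hat G_t=\sum_aG_{a,o_a(y_t)},\qquad\mathbb E\|H_t\|_F^2\le C^2K^2/\varepsilon^3 .$$
Smoothing costs at most $\varepsilon$ per round. Summing (1) at $s=Wx_t$ gives
$$\mathrm{Regret}(T,W)\le(\Delta+4\varepsilon)T+O(\varepsilon^{-4}d\log BT).$$
Choose $\varepsilon=(d\log(BT)/T)^{1/5}$. If this exceeds $1$, the theorem is trivial. Each update has rank at most $p+1$, so $A_t^{-1}$ can be maintained in $O(d^2)$ operations. ∎

**Proof of Proposition 5.** Write $h_a(s)=\langle\alpha_a,(1,s)\rangle$, so that $\sum_a\alpha_a=e_0:=(1,0,\dots,0)$. Let $L\ge1$ bound every $|h_a|$ on the ball of radius $R$. For $\Sigma=\Sigma_t$, put
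$$U_a=\tfrac12(e_0\alpha_a^\top+\alpha_ae_0^\top),\quad V_a=\alpha_a\alpha_a^\top/L,\quad u_a=\langle U_a,\Sigma\rangle,\quad v_a=\langle V_a,\Sigma\rangle.$$
Then $\sum_au_a=c:=e_0^\top\Sigma e_0>0$. Define
$$Q_a=\begin{cases}U_a&\text{if }u_a\ge v_a,\\ (U_a+V_a)/2&\text{if }-v_a/2\le u_a<v_a,\\0&\text{otherwise.}\end{cases}$$
Since $h_a^2/L\le|h_a|$ on the ball, $\langle Q_a,m(s)\rangle\le(h_a(s))_+$ there.

The numbers $w_a=\langle Q_a,\Sigma\rangle$ satisfy $w_a\ge\max(u_a,0)$, and $w_a\ge v_a/4$ in the first two cases. Let $Z=\sum_aw_a\ge c$, $Z'=\max(Z,1)$ and $\pi=w/Z$. Play $a_t\sim\pi^\mu$ and update with
$$\hat G_t=\frac{\ell_{a_t}Q_{a_t}}{Z'\pi^\mu(a_t)}-\mathbf 1\{Z<1\}\,e_0e_0^\top .$$
For $\|s\|\le R$,
$$\langle\mathbb E\hat G_t,\Sigma-m(s)\rangle\ge\frac Z{Z'}\langle\pi,\ell\rangle+\mathbf 1\{Z<1\}(1-c)-\Phi(\ell,s)\ge\langle\pi,\ell\rangle-\Phi(\ell,s),$$
where the last step uses $1-c\ge1-Z$.

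When $Q_a\neq0$, we also have
$$\|\Sigma^{1/2}Q_a\Sigma^{1/2}\|_F^2\le\max(cLv_a,v_a^2)\le16Lw_aZ.$$
Hence $\|H_t\|_F\le4\sqrt{L\pi(a_t)}/\pi^\mu(a_t)+1$. For $\mu\le1/(2K)$ this gives $\mathbb E\|H_t\|_F^2=O(1)$ and $\|H_t\|_F=O(\mu^{-1/2})$. Also $\|\hat G_t\|_F=O(1/\mu)$.

Take $\mu=\eta=\sqrt{d\log(BT)/T}$. We may assume this is below a small constant, since otherwise the claim is trivial. Lemma 4 then gives regret $O(\eta T+d\log(BT)/\eta)$. ∎

## C Proofs from Section 3

### C.1 The reduction

**Proof of Lemma 7.** With a small constant probability, replace $z$ by an independent uniform vector. This raises the error to at most $2\varepsilon$. Each conditional law $Q_{a,v}$ of $z$ given $o_a(y)=v$ is now $D$-wise uniform with full support, and so is their product $Q$. One block of a $Q$-constraint is a $Q_{a,v}$-constraint.

*The instance.* Given $\sigma$, draw $(y,z)$ from the encoding, draw distinct indices $i_1,\dots,i_k$, and set $b_j=z_j\sigma_{i_j}$. Let $x$ be the concatenation of the tensors $\bigotimes_{j\in S}b_je_{i_j}$ over all $S\subseteq[k]$ with $|S|\le r$, scaled by a constant to have unit norm. The dimension is $d=\Theta(n^r)$. Since
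$$\Big\langle\sigma^{\otimes|S|},\bigotimes_{j\in S}b_je_{i_j}\Big\rangle=\prod_{j\in S}z_j,$$
there is a matrix $W_\sigma$ with bounded entries such that $W_\sigma x=F(z)$. It is admissible for a large enough constant $R$. Its expected surrogate loss is at most $\mathbb E_P\Phi+2\varepsilon$ per round.

*The simulation.* Given a supply of constraints, we simulate one round of the learner by repeating the following trial.

1. Choose $a$ uniformly, and draw $v$ from the law of $o_a(y)$.
2. Form $x$ from block $(a,v)$ of a fresh constraint, and run the learner on $x$ with fresh coins.
3. If the learner plays $a$, give it the feedback $v$ and end the round. Otherwise restore its previous state.

Suppose the constraints are planted. Given $\sigma$ and $a$, the pair $(x,v)$ has the law of $(x,o_a(y))$ in the instance. The law of $x$ does not depend on $a$, so each trial succeeds with probability exactly $1/K$. Conditionally on success, the context, coins, action and feedback are distributed as in a real round.

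Suppose instead that the constraints are null. The same argument shows that we simulate a game in which $y$ is independent of $x$. There the learner's expected loss is at least $\min_a\mathbb E\ell_a(y)$ in every round.

*The test.* With probability $1-o(1)$, all $T$ rounds finish within $2KT=O(n^{r\kappa})$ trials, and $r\kappa<(D+1)/2$. Output $1$ with probability equal to the learner's average loss, which the feedback determines.

By Assumption 1, the expected average loss in the planted case is at least $\min_a\mathbb E\ell_a(y)-o(1)$. So for all large $n$, some $\sigma$ has expected regret at least $(\mathrm{val}(P)-3\varepsilon)T$. ∎

### C.2 Encodings

**Proof of Lemma 8(a).** If $s$ is constant, take $z$ uniform and $F$ constant. Otherwise write $s=\mathbb Es+Lu$, where $u$ is an affine function of $s$ with mean zero and identity covariance. By masking, $u$ has the same mean and covariance given any feedback event.

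We first round with constant variance. A real number $2(j+\beta)$, with $j\in\mathbb Z$ and $|\beta|\le\frac12$, is sent to $2j-2$, $2j$ or $2j+2$ with probabilities
$$\tfrac12(\tfrac12-\beta)^2,\qquad\tfrac34-\beta^2,\qquad\tfrac12(\tfrac12+\beta)^2.$$
This rounding is unbiased, has variance exactly $1$, and moves the number by at most $3$.

Let $N$ be large and even. Given $(y,s)$, treat the coordinates $c$ of $u$ independently. Round $\sqrt{N-1}\,u_c$ to an even integer $S_c$, and draw $z^c\in\{\pm1\}^N$ uniformly among the vectors with sum $S_c$. Conditionally on $(y,s)$,
$$\mathbb Ez^c_i=\frac{\sqrt{N-1}}Nu_c,\qquad\mathbb Ez^c_iz^c_j=\frac{u_c^2-1}N\ \ (i\ne j),\qquad\mathbb Ez^c_iz^{c'}_j=\frac{N-1}{N^2}u_cu_{c'}\ \ (c\ne c').$$
All three average to zero on every feedback event, so $z$ is pairwise uniform there.

The affine map $F(z)=\mathbb Es+L(S_c)_c/\sqrt{N-1}$ is always within $O(N^{-1/2})$ of $s$. By continuity of $\Phi$, the error is at most $\varepsilon$ for large $N$. ∎

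**Proof of Lemma 8(b).** We construct $pN$ bits, each close to a low-degree polynomial, such that every product of two or more of them has only high-degree terms.

Take $f,g$ on $k$ bits from Theorem 9, with $q$ the growth exponent of $\Phi$. Let $z$ consist of one bit $z^i$ for each $i\in[pN]$ and one block $z^{ij}\in\{\pm1\}^k$ for each pair $i<j$. Define
$$\xi_i(z)=z^i\prod_{j>i}f(z^{ij})\prod_{j<i}g(z^{ji}).$$
These functions have three properties.

- For uniform $z$, the bits $\xi_i$ are independent and uniform, because of the factors $z^i$.
- If $S$ contains some $i<j$, then $\prod_{l\in S}\xi_l$ equals $\chi(z^{ij})$ times a function of the other variables. All its monomials therefore have degree at least $k$.
- Replacing $f,g$ by their approximations gives a polynomial $\tilde\xi_i$ of degree at most $1+pN\delta k$. By independence of the blocks, $\|\xi_i-\tilde\xi_i\|_q\le(1+\delta)^{pN}-1$.

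Assign $N$ indices to each coordinate of $s$, and let $c(i)$ be the coordinate of index $i$. Choose $M\ge1$ with $\|s-\mathbb Es\|_\infty\le M$, and put $u_i=(s-\mathbb Es)_{c(i)}/M$. Given $(y,s)$, draw $z$ with density
$$\prod_i\big(1+u_i\xi_i(z)\big)\le2^{pN}$$
relative to the uniform measure.

Expand this product and average over a feedback event. The linear terms vanish by masking, and the other nonconstant terms have only monomials of degree at least $k$. So $z$ is $(k-1)$-wise uniform on each feedback event.

Now set
$$F_c(z)=\mathbb Es_c+\frac MN\sum_{i:\,c(i)=c}\tilde\xi_i(z).$$
Given $(y,s)$, the $\xi_i$ are independent with means $u_i$. Using the density bound,
$$\big(\mathbb E|F_c(z)-s_c|^q\big)^{1/q}\le\frac M{\sqrt N}+2^{pN}M\big((1+\delta)^{pN}-1\big).$$
Choose $N$ large and then $\delta$ small, so that $F(z)\to s$ in $L_q$. The growth bound makes $\Phi(y,F(z))$ uniformly integrable, so $\mathbb E\,\Phi(y,F(z))\to\mathbb E_P\Phi$. Finally,
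$$\frac Dr\ge\frac{k-1}{1+pN\delta k},$$
which is arbitrarily large for small $\delta$ and large $k$. ∎

### C.3 Universality of the hinge loss

**Proof of Corollary 10.** Let $\check\psi_a(s)$ be the infimum of $\mathbb E\,\psi_a$ over finitely supported laws with mean $s$. It is convex, and $0\le\check\psi_a\le\psi_a$. Hence
$$\Psi(u_1,\dots,u_K)=\inf_s\sum_a\check\psi_a(s+u_a)$$
is convex and finite.

Suppose $\Psi(0)<1$. Then there are laws $\nu_a$ with a common mean and $\sum_a\mathbb E_{\nu_a}\psi_a<1$. Draw $a$ uniformly, let $\ell$ be the $a$th basis vector, and draw $s\sim\nu_a$. This law has positive value, and $\mathbb E[s\mid\ell]$ is constant. Lemma 1 gives $\Delta>0$.

Suppose $\Psi(0)\ge1$, and let $(g_a)$ be a subgradient of $\Psi$ at $0$. Since $\Psi$ is constant on the diagonal, $\sum_ag_a=0$. For all $u$,
$$\sum_a\psi_a(u_a)\ge\Psi(u)\ge1+\sum_a\langle g_a,u_a\rangle.$$
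So the numbers $c_a=\inf_u(\psi_a(u)-\langle g_a,u\rangle)$ sum to at least $1$. Lower $c_1$ until the sum equals $1$, and set $h_a(s)=c_a+\langle g_a,s\rangle$. Then $\sum_ah_a\equiv1$ and $(h_a)_+\le\psi_a$. ∎

## D Factoring parity

This appendix proves Theorem 9. Boolean functions take values $\pm1$. The total influence of $h$ is $\mathbf I(h)=\sum_S|S|\hat h(S)^2$. We will construct a Boolean function of nearly maximal influence that is close in $L_q$ to a low-degree polynomial.

Call $(\iota,\alpha,\beta)\in[0,1]^3$ *attainable* if there are Boolean functions $h_n$ and real functions $\tilde h_n$ on $k_n\to\infty$ bits such that:

- $\mathbf I(h_n)/k_n\to\iota$;
- $\|h_n-\tilde h_n\|_q\to0$;
- every monomial of $\tilde h_n$ has degree between $(\alpha-o(1))k_n$ and $(\beta+o(1))k_n$.

**Step 1: reflection.** Multiplication by $\chi$ complements every monomial and preserves norms. So if $(\iota,\alpha,\beta)$ is attainable, then so is $(1-\iota,1-\beta,1-\alpha)$.

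**Step 2: composition.** We claim that coordinatewise products of attainable triples are attainable. Let $h_n$ and $h'_j$ witness the two triples. Multiplying $h'_j$ and $\tilde h'_j$ by a new variable, we may assume that $h_j'$ has mean zero.

Substitute copies of $h'_j$, on disjoint blocks, for the variables of $h_n$. Likewise substitute copies of $\tilde h'_j$ into the multilinear expansion of $\tilde h_n$. The degree bounds multiply. Since $h'_j$ has mean zero, the total influences multiply too.

The substituted Boolean values are independent and uniform. With $\delta_j=\|h'_j-\tilde h'_j\|_q$, the approximation error is therefore at most
$$\|h_n-\tilde h_n\|_q+\sum_S\big|\widehat{\tilde h_n}(S)\big|\big((1+\delta_j)^{|S|}-1\big).$$
Taking $j=j(n)$ large enough proves the claim.

**Step 3: an initial gain.** We claim that $(\frac12,\vartheta,1)$ is attainable for some $\vartheta\in(\frac12,1)$.

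Let $M=\frac12(z_1+z_2+z_3-z_1z_2z_3)$ be the majority of three bits, so $\mathbf I(M)=3/2$. Let $H$ be the product of $n$ copies of $M$ on disjoint blocks. Then $H$ has $3n$ variables and total influence $3n/2$.

For complex $w$, let $T_w$ multiply each monomial of degree $j$ by $w^j$. If $|w|=\rho<1$, then
$$\log\|T_wM\|_q\le\log\|T_wM\|_2=\tfrac12\log\big(\tfrac34\rho^2+\tfrac14\rho^6\big)=-\tfrac32(1-\rho)+O((1-\rho)^2).\tag{3}$$
At $w=i$, the function $|T_wM|$ equals $2$ with probability $1/4$ and vanishes otherwise. Thus $\|T_iM\|_q=2^{1-2/q}<1=\|T_iM\|_2$. By continuity, the inequality in (3) has slack at least a fixed positive constant whenever $\rho$ is near $1$ and $\arg w$ lies in a fixed arc around $\pi/2$.

Let $\varphi$ be a polynomial of degree at most $D$ with $\|\varphi\|_{q'}\le1$, where $q'$ is the conjugate exponent of $q$. Then
$$u(w)=(w/\rho)^D\,\mathbb E[\varphi\,T_{\rho/w}H]$$
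is a polynomial in $w$, and $u(\rho)=\mathbb E[\varphi H]$. On $|w|=1$, Hölder's inequality gives $|u(w)|\le\rho^{-D}\|T_{\rho/w}M\|_q^n$.

Since $\log|u|$ is subharmonic, its value at $\rho$ is at most its Poisson average over the unit circle. The Poisson kernel at $\rho$ is at least $(1-\rho)/2$ everywhere, so the arc with slack has weight $\Omega(1-\rho)$. Consequently, for a constant $c\in(0,1)$ depending only on $q$,
$$\log|\mathbb E[\varphi H]|\le D\log(1/\rho)-n\big(\tfrac32+c\big)(1-\rho)+O\big(n(1-\rho)^2\big).$$
Take $D=\lfloor(3+c)n/2\rfloor$ and fix $\rho$ close enough to $1$. Then $|\mathbb E[\varphi H]|\le e^{-\Omega(n)}$.

By duality, the maximum of this correlation over $\varphi$ equals the $L_q$ distance from $H$ to the span of the monomials of degree greater than $D$. The claim follows with $\vartheta=\frac12+\frac c6$.

**Step 4: amplification.** Take the $j$th power of the triple from Step 3, reflect it, and take the $N$th power. This shows that
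$$\big((1-2^{-j})^N,\ 0,\ (1-\vartheta^j)^N\big)$$
is attainable. Let $N=\lceil(2/\vartheta)^{j/2}\rceil$. Since $2\vartheta>1$, we have $N2^{-j}\to0$ and $N\vartheta^j\to\infty$ as $j\to\infty$. So these triples converge to $(1,0,0)$.

Hence, for arbitrarily large $k$, there is a Boolean $f$ with $\mathbf I(f)\ge(1-\delta^3)k$ that is within $\delta$ in $L_q$ of a polynomial of degree at most $\delta k$. Put $g=f\chi$. Then $\mathbf I(g)=k-\mathbf I(f)\le\delta^3k$. By Markov's inequality, $g$ has Fourier weight at most $\delta^2$ above degree $\delta k$. Its truncation to that degree is within $\delta$ of $g$ in $L_2$, and therefore in $L_q$. ∎
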